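\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{Routing Number Of Sparse Spanning Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Routing Number Of Sparse Spanning Subgraphs}
\authorrunning{Routing Number Of Sparse Spanning Subgraphs}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case cost of deleting edges in the \textit{routing via matchings} model of Alon, Chung and Graham. Here one step swaps the pebbles across the edges of a matching, and the routing number is the number of steps that the hardest permutation needs. Fix $\eps>0$, and let $k\ge 1+\eps$ and $2\le R\le N$. We show that every connected $N$-vertex graph with routing number at most $R$ has a spanning subgraph with at most $kN$ edges and routing number $O(R\lceil \log N/\log(kR)\rceil)$. For all such $N$, $R$ and $k$ there is a graph on which this bound is tight. In particular, if the routing number is $N^{\Omega(1)}$, then a spanning tree and $\eps N$ further edges preserve it up to a constant factor.
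\keywords{Routing, Permutations, Sparsification, Multicommodity Flow}
\end{abstract}

\section{Routing Number Of Sparse Spanning Subgraphs}

The following model is due to Alon, Chung and Graham \cite{ACG}. Each of the $N\ge2$ vertices of a connected graph $G=(V,E)$ holds one pebble, and a permutation $\pi$ says where the pebbles must go. In one \textit{step} we pick a matching and exchange the two pebbles on each of its edges. We write $rt(G,\pi)$ for the least number of steps that realize $\pi$. The \textit{routing number} is $rt(G)=\max_\pi rt(G,\pi)$. It has been studied for trees, cycles, hypercubes and expanders \cite{ACG,Zhang,LLY,Nenadov}. Up to a constant factor it is also the depth overhead of compiling quantum circuits, by inserting swaps, for hardware with coupling graph $G$ \cite{YZ}.

Banerjee and Richards \cite{BR} proved that the $d$-dimensional pyramid has routing number $O(dN^{1/d})$. Their proof throws away most of the edges between the levels and routes in the multi-grid that remains. For fixed $d\ge2$ this loses only a constant factor, because a cut through the middle of the pyramid already forces $\Omega(N^{1/d})$ steps. We show that edges can be thrown away in every graph, down to almost a spanning tree, and we find the worst-case price. We write $\log$ for the logarithm to base $2$.

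\begin{theorem}\label{thm:upper}
Fix $0<\eps\le1$. Let $G$ be a connected graph on $N$ vertices with $rt(G)\le R$, where $R\ge2$, and let $k\ge1+\eps$. Then $G$ has a connected spanning subgraph $H$ with at most $kN$ edges and
\[
rt(H)=O\left(R\left\lceil\frac{\log N}{\log(kR)}\right\rceil\right).
\]
The implied constant depends only on $\eps$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $2\le R\le N$ there is a connected graph $G$ on $N$ vertices with $rt(G)\le R$ and the following property. For every $k\ge1$, every connected spanning subgraph $H$ with at most $kN$ edges has $rt(H)=\Omega(R\lceil\log N/\log(kR)\rceil)$. The implied constant is absolute.
\end{theorem}

Taking $R=N^{1/d}$ gives a bound of the same form as the one for the pyramid, with no assumption on the structure or the degrees of $G$.

\begin{corollary}\label{cor}
Fix $\eps>0$ and let $1\le d\le\log N$. Every connected $N$-vertex graph with $rt(G)\le N^{1/d}$ has a spanning subgraph with at most $(1+\eps)N$ edges and routing number $O(dN^{1/d})$, and the factor $d$ is necessary in general. If $rt(G)\ge N^{\delta}$ for a fixed $\delta>0$, then some spanning subgraph with at most $(1+\eps)N$ edges has routing number $O(rt(G))$.
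\end{corollary}

In the last statement $(1+\eps)N$ cannot be lowered to $N+o(N)$, and the subgraph cannot be required to have bounded maximum degree (Proposition~\ref{prop}). Theorem~\ref{thm:upper} is an existence result about the hardest permutation. We do not claim that $rt(G,\pi)$ is preserved for each $\pi$.

The closest earlier work is on graph sparsification. Batson, Spielman and Srivastava \cite{BSS} preserve all cuts with $(1+\eps)N$ weighted edges, but passing from cuts to routes costs a factor $\log N$ \cite{LR}. Spanners of constant stretch need $N^{1+\Omega(1)}$ edges in general \cite{ADDJS}. Long distances can be preserved more cheaply \cite{EP,Pettie}, but those constructions do not control congestion. Subgraphs that control both length and congestion were constructed by Bodwin, Haeupler and Parter \cite{BHP} and by Busch, Kowalski and Robinson \cite{BKR}, with a superlinear number of edges. We know of no earlier result for general graphs that combines a linear number of edges with a loss of $o(\log N)$.

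We choose the edges of $H$ in three rounds. The first round takes a cut sparsifier of the traffic in $G$. This is not enough by itself. For example, hang a long path from each vertex of a clique. Replacing the clique by a weighted expander of bounded degree preserves the cuts, yet routing slows down by a logarithmic factor. In this example, however, each route misses only one of its edges. Our main observation (Lemma~\ref{lem:few}) is that something similar always happens: the traffic can be moved into the sparsifier except for a small fraction of its edge traversals. The second round samples these exceptional edges. After it, most vertices belong to a \textit{core} in which routing is fast. The third round gives all the remaining vertices short routes into the core.

\section{From Flows To Matchings}

A \textit{flow} is a finite family of walks with nonnegative weights. The \textit{load} of a vertex is the total weight of the visits to it, counted with multiplicity. For a vector $z$ we write $z(S)$ for its sum over $S$ and $|z|$ for its total sum. We write $\partial X$ for the set of edges with exactly one end in $X$. For edge weights $x$ we put $\deg_x(v)=x(\partial\{v\})$. We use the following known results.

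\begin{fact}[\cite{ACG}]\label{f:acg}
Every permutation is a product of two involutions. A connected graph on $n$ vertices has routing number at most $3n$.
\end{fact}

\begin{fact}[Rounding \cite{KLRTVV}]\label{f:round}
Let $Y_1,\dots,Y_n$ be finitely supported random nonnegative vectors, always satisfying $|Y_i|\le b$. One can choose a value of each $Y_i$ so that the sum of the chosen values exceeds $\sum_i\mathbb{E}Y_i$ by at most $b$ in every coordinate.
\end{fact}

\begin{fact}[Scheduling \cite{LMR}]\label{f:lmr}
There is an absolute constant $q$ with the following property. Suppose that each job has a list of at most $C$ distinct machines, and each machine is on at most $C$ lists. Then there is a schedule of length $O(C)$ in which each job is active during one interval of time, occupies one machine at each time of that interval, and visits the machines of its list in order. No machine is ever occupied by more than $q$ jobs.
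\end{fact}

This is packet scheduling with constant-size buffers, with one edge per machine. The network may have loops, so the lists can be arbitrary; see \cite[Sections 1 and 4]{Rothvoss}.

\begin{fact}[Cut sparsifiers \cite{BSS}]\label{f:bss}
For each $\alpha>1$ there is $\kappa\ge1$ with the following property. Every $N$-vertex graph with nonnegative edge weights $x$ has a spanning subgraph with at most $\alpha N$ edges and nonnegative weights $c$ such that $x(\partial X)\le c(\partial X)\le\kappa\,x(\partial X)$ for all $X$.
\end{fact}

\begin{fact}[Random partitions \cite{CKR,FRT}]\label{f:ckr}
Let $\rho$ be a metric on a finite set, and let $n_r(u)$ count the points within distance $r$ of $u$. For each $r>0$ there is a random partition into sets of diameter at most $r$ which separates any $u$ and $v$ with probability at most
\[
\frac{16\rho(u,v)}{r}\left(1+\ln\frac{n_r(u)}{n_{r/8}(u)}\right).
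\]
\end{fact}

These constants follow from \cite[Lemma 3.1]{MN} when $\rho(u,v)\le r/8$. Otherwise the bound exceeds $1$.

\begin{fact}[Minimax theorem]\label{f:minimax}
Let $\mathcal Z\subset\mathbb R^n$ be finite. Suppose that for every positive vector $w$ with $|w|=n$, some $z\in\mathcal Z$ has $\langle w,z\rangle\le Cn$. Then some convex combination of $\mathcal Z$ has all coordinates at most $C$.
\end{fact}

Our first lemma lets us work with flows from now on. It needs some care, because a vertex stores only one pebble and the degrees are unbounded. The device of running a schedule, exchanging pairs and then running the schedule backwards is also used in \cite{ACG,Nenadov}.

\begin{lemma}\label{lem:swap}
Let $\{u_i,v_i\}$ be disjoint pairs of vertices of a graph. Suppose that a flow sends one unit from each $u_i$ to $v_i$, with loads at most $C$ and on walks of at most $C$ vertices. Then the product of the transpositions $(u_i\,v_i)$ can be routed in $O(C)$ steps.
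\end{lemma}

\begin{proof}
Shorten the walks to paths. By Fact~\ref{f:round} we can pick one path per pair so that each vertex is on at most $2C$ paths.

Put $D=2q+2$ and take a maximal family of disjoint connected sets of $D$ vertices, called \textit{depots}. Each component $X$ of the rest of the graph has fewer than $D$ vertices. The pairs whose paths lie inside one such component can all be exchanged in $3D$ steps, by Fact~\ref{f:acg}. We do so and forget them.

Let $n(X)\le2DC$ be the number of remaining paths that meet $X$. Each of these paths uses an edge from $X$ to a depot. If $n(X)>0$, choose one of the paths uniformly at random and charge $n(X)$ to a depot that it joins to $X$. The paths use at most $4DC$ edges at a given depot, with multiplicity, so its expected charge is at most $4DC$. By Fact~\ref{f:round} we can assign each such $X$ to an adjacent depot so that every charge is at most $6DC$. A depot together with its assigned components is a \textit{region}. Each region induces a connected graph of diameter less than $3D$ and meets at most $8DC$ paths.

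For each pair, list the regions along its path and erase the loops. This gives a list of distinct regions, with consecutive ones adjacent, that starts at the region of $u_i$ and ends at the region of $v_i$. Split the pairs greedily into $2D$ batches so that a depot contains ends of at most one pair of each batch. We treat the batches one after another.

Fix a batch. Each depot has $2q$ vertices that are not ends of pairs in the batch. Call $q$ of them \textit{even slots} and the other $q$ \textit{odd slots}. Apply Fact~\ref{f:lmr} with the pairs as jobs and the regions as machines. At time $\tau$, give each active job its own slot, with the parity of $\tau$, in the region that it occupies. Move the pebble that began on $u_i$ to this slot by a transposition with its previous slot, or with $u_i$ if the job has just started. By the choice of parities these transpositions are disjoint. If $\tau$ is the last time of job $i$, then also transpose its new slot with $v_i$. We call this a \textit{delivery}.

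Each transposition exchanges the ends of a path of at most $6D$ vertices within at most two regions. It takes $O(1)$ steps and leaves the interior pebbles in place. Each region is involved in at most $3q$ transpositions at time $\tau$. So a greedy coloring performs all of them in $O(1)$ steps.

Now run the whole schedule, and then undo all its transpositions except the deliveries, in reverse order. If there were no deliveries, the result would be the identity and no transposition would move the pebble on $v_i$. Delivery $i$ therefore only interchanges the later roles of the pebbles that began on $u_i$ and $v_i$. The net effect is to exchange exactly the pairs of the batch.\qed
\end{proof}

\section{Building The Core}\label{sec:core}

In this section and the next we prove Theorem~\ref{thm:upper}, and implied constants may depend on $\eps$. Let $R_0$ be a sufficiently large constant depending on $\eps$. After increasing $R$ by a constant factor we may assume that it is an integer and $R\ge R_0$. If $R>N/R_0$, then any spanning tree will do, by Fact~\ref{f:acg}. So we assume
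\[
R_0\le R\le N/R_0,\qquad\text{and put}\qquad\lambda=\left\lceil\frac{\log N}{\log(kR)}\right\rceil .
\]

Number the vertices, route each of the $N$ cyclic shifts in $R$ steps, and shorten the trajectories to paths. We get a path $P_{st}$ with at most $R$ edges for each ordered pair $(s,t)$, including $s=t$. Give each path weight $1/N$, and call the result the \textit{base flow}. A vertex sees at most $R+1$ pebbles during one shift, so the loads are at most $2R$. Let $x_e$ be the weight of the paths through the edge $e$. Then
\[
\deg_x(v)\le4R,\qquad|x|\le RN,\qquad x(\partial X)\ge\frac{2|X|(N-|X|)}{N}.
\]

In the first round we apply Fact~\ref{f:bss} to $x$ with $\alpha=1+\eps/3$. This gives a subgraph $H_0$ with weights $c$. Putting $B=4\kappa R$, we have
\begin{equation}\label{eq:c}
\deg_c(v)\le B,\qquad c(\partial X)\ge x(\partial X),\qquad c(\partial X)\ge|X|\ \text{ if }|X|\le N/2 .
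\end{equation}
In particular $H_0$ is connected.

Put $J=R^{1/4}$ if $k<R^4$, and $J=R$ otherwise. The next lemma says that an average route needs only $J$ edges outside $H_0$. As in R\"acke's work \cite{Racke}, we use duality to turn a question on congestion into one on metrics. The usual factor $\log N$ is a sum over all distance scales. We save a factor $\log R$ because we need only one scale and have $\Omega(\log R)$ scales to choose from.

\begin{lemma}\label{lem:few}
There is a flow in $G$ with loads $O(\lambda R)$ that sends $1/N$ from $s$ to $t$ for all $s,t$, and has the following property. Let $y_e$ be the total weight of its traversals of $e$ for $e\notin H_0$, and let $y_e=0$ for $e\in H_0$. Then $y\le x$ and $|y|\le JN$.
\end{lemma}

\begin{proof}
If $k\ge R^4$ we take the base flow. Otherwise put
\[
m=\left\lceil\tfrac14\log_8R\right\rceil,\qquad\Lambda=16B\left(1+\frac{\ln N}{m}\right),\qquad r_i=8^{i-m}\Lambda\quad(1\le i\le m).
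\]
Since $\log(kR)\le5\log R$, we have $\Lambda=O(\lambda R)$.

Let $w$ be positive vertex weights with $|w|=N$. Give the edge $uv$ of $H_0$ the length $w_u+w_v$, and let $\rho$ be the shortest-path metric of $H_0$. By \eqref{eq:c},
\[
\sum_{uv\in H_0}c_{uv}\,\rho(u,v)\le\sum_vw_v\deg_c(v)\le BN .
\]
Let $\Pi_i$ be the random partition of Fact~\ref{f:ckr} for $r=r_i$. Write $c(\Pi)$ and $x(\Pi)$ for the weight of the edges between different classes of a partition $\Pi$. The logarithms in Fact~\ref{f:ckr} telescope, so
\[
\sum_{i=1}^m r_i\,\mathbb E\,c(\Pi_i)\le16BN(m+\ln N)=m\Lambda N .
\]
Hence for some $r=r_i$ there is a partition $\Pi$ into classes of diameter at most $r$ with $r\,c(\Pi)\le\Lambda N$. Summing the middle inequality of \eqref{eq:c} over the classes gives
\begin{equation}\label{eq:cut}
x(\Pi)\le c(\Pi)\le\Lambda N/r\le8^{m-1}N\le JN .
\end{equation}

The edges between classes cut each $P_{st}$ into segments. Keep those edges, and replace each segment by a $\rho$-shortest path of $H_0$ with the same ends. The new flow leaves $H_0$ only on the kept edges, so $y\le x$ and $|y|\le JN$.

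The segments have total weight $N+x(\Pi)$. If a segment has distinct ends, then the sum of $w$ over its replacement is at most $r$. A segment with one vertex is unchanged, and we charge it to the base flow. By \eqref{eq:cut} and $r\le\Lambda$, the new loads satisfy
\[
\sum_vw_v\,\mathrm{load}(v)\le r\,(N+x(\Pi))+2RN\le(2\Lambda+2R)N .
\]
Only finitely many flows arise in this way. By Fact~\ref{f:minimax}, a convex combination of them has all loads at most $2\Lambda+2R$. The conditions on $y$ are preserved by convex combinations.\qed
\end{proof}

The weights $y$ have a small total, but they may be spread over very many edges. To sample them efficiently we first group the vertices into a few connected parts. The next lemma is in the spirit of the balanced crown decomposition of \cite{Casel}. In it, ``connected'' means connected in $H_0$.

\begin{lemma}\label{lem:parts}
Let $Q\ge B$, and let $a:V\to[0,Q]$ satisfy $|a|\ge Q$. Then $V$ can be partitioned into at most $2|a|/Q$ connected \emph{parts}, and each part into connected \emph{blocks}, so that the following hold.
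\begin{enumerate}
\item[(i)] Every block $X$ has $a(X)\le Q$.
\item[(ii)] The sum of $b(X)=\min\{a(X),c(\partial X)\}$ over the blocks of any part is at most $4Q$.
\item[(iii)] Each part $A$ with $a(A)<Q$ meets a connected set $T_A$ with $a(T_A)\ge Q$, and these sets $T_A$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a depth-first search tree of $H_0$. Call a vertex \textit{heavy} if its subtree has $a$-weight at least $Q$. The heavy vertices form a tree that contains the root. The blocks are the single heavy vertices and the maximal subtrees with no heavy vertex, which we call \textit{light}. This gives (i).

Every edge of $H_0$ joins a vertex to one of its ancestors. So every edge of $H_0$ that leaves a light block ends at a heavy vertex. Let each light block $X$ choose such an edge with probability proportional to $c$, and charge $b(X)$ to the heavy end. Since $b(X)\le c(\partial X)$, the expected charge of $v$ is at most $\deg_c(v)\le Q$. By Fact~\ref{f:round} we can attach each light block to a heavy neighbor so that all charges are at most $2Q$. The \textit{mass} of a heavy vertex $v$ is its charge plus $b(\{v\})$, which is at most $3Q$.

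Partition the heavy tree into downward paths, each ending at one of its leaves. Go down each path and close a piece whenever its mass reaches $Q$ or the path ends. A part is a piece together with its attached blocks. Every piece has mass at most $4Q$, which is (ii).

If a piece is not the last on its path, then its part has $a$-weight at least $Q$. There are at most $|a|/Q$ such parts. Every other part $A$ contains a leaf of the heavy tree, and we let $T_A$ be the full subtree of that leaf. These subtrees are disjoint and have weight at least $Q$. This proves (iii) and shows that there are at most $|a|/Q$ parts of the second kind.\qed
\end{proof}

The second round is as follows. Its sampling argument is similar to that of Karger, Klein and Tarjan \cite{KKT}, with short cycles in the role of cycles.

\begin{lemma}\label{lem:core}
There are a set $Z$ of at most $(k-1)N/3$ edges of $G$ and a \emph{core} $K\subseteq V$ with $|K|\ge0.9N$ such that the following holds. Take any demands between vertices of $K$ in which each vertex is an end of at most one unit in total. Then they can be met by a flow in $H_0\cup Z$ with loads $O(\lambda R)$, on walks of $O(\lambda R)$ vertices.
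\end{lemma}

\begin{proof}
Start with the flow of Lemma~\ref{lem:few}. Apply Lemma~\ref{lem:parts} with $a(v)=\deg_y(v)+1$ and $Q=2B$. The number $n$ of parts satisfies $n\le3JN/B$.

If an edge with $y_e>0$ has both ends in one block, replace it by a path of $H_0$ inside that block. By (i) this adds at most $2B$ to any load. Call the other edges with $y_e>0$ \textit{jumps}. Since $y\le x$, each block has $y(\partial X)\le b(X)$. So by (ii) the ends of jumps in any one part have total $y$-weight at most $8B$. The total weight $\mu$ of the jumps is thus at most $\min\{4Bn,JN\}$.

\medskip\noindent\textit{Sampling.}
If $\mu=0$, take $Z=\emptyset$. Otherwise put
\[
h=40\lambda,\qquad W=\lceil4800J\rceil,\qquad\delta=\frac1{200WJ},\qquad M=\left\lceil\frac{8n^{1+1/h}}{\delta}\right\rceil ,
\]
and let $Z$ consist of $M$ independent jumps drawn with probabilities $y_e/\mu$. We have $n^{1/h}\le N^{1/h}\le(kR)^{1/40}$, so
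\[
M=O\big(J^3(kR)^{1/40}N/R\big).
\]
This is $O(R^{-1/8}N)$ if $k<R^4$, and $O(k^{3/4}N)$ if $k\ge R^4$. As $R\ge R_0$, in both cases $M\le(k-1)N/3$.

View the jumps as edges between parts, and let $U$ be a set of parts. A jump is \textit{$U$-bad} if its two end parts are in $U$ but are not joined, within $U$, by a path of at most $2h$ sampled jumps. In particular a jump inside one part is never bad. We claim that with positive probability, for every $U$, the $U$-bad jumps have weight at most $\delta\mu$.

Fix $U$ and draw the samples one by one. Call a sample \textit{fresh} if it is $U$-bad with respect to the earlier samples. The fresh samples form a simple graph on the parts with no cycle of length at most $2h$. So there are at most $2n^{1+1/h}$ of them. Indeed, with more edges some subgraph would have minimum degree above $n^{1/h}+1$, and a ball of radius $h$ in it would have more than $n$ vertices.

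The bad weight never increases. While it exceeds $\delta\mu$, the next sample is fresh with probability at least $\delta$. Hence the probability that it still exceeds $\delta\mu$ at the end is at most
\[
\Pr\big[\mathrm{Bin}(M,\delta)\le2n^{1+1/h}\big]\le e^{-\delta M/8}\le e^{-n}.
\]
There are $2^n$ sets $U$, so the claim follows. Fix a sample $Z$ for which it holds.

\medskip\noindent\textit{Replacing the jumps.}
Let $w$ be positive weights on the parts with $|w|=n$, and let $U_j=\{A:w_A\le j\}$. The \textit{level} of a jump between $A$ and $A'$ is
\[
j=\lceil\max\{w_A,w_{A'}\}\rceil\le1+w_A+w_{A'} .
\]
Discard the jump if $j>W$ or if it is $U_j$-bad. At most $n/W$ parts lie outside $U_W$, so the discarded weight is at most
\[
8Bn/W+W\delta\mu\le N/200+N/200=N/100 .
\]
Replace every other jump by a path of $H_0\cup Z$ with the same ends that passes through at most $2h+1$ parts, all in $U_j$. Let $z_A$ be the weight of the jumps whose replacements meet the part $A$. Then
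\[
\sum_Aw_Az_A\le(2h+1)(\mu+8Bn)\le12(2h+1)Bn .
\]
By Fact~\ref{f:minimax} there is a distribution over such replacement rules for which every $z_A$ has mean $O(\lambda R)$. Apply each rule to the flow, delete the walks that use a discarded jump, and average. We obtain a flow in $H_0\cup Z$ of total weight at least $0.99N$, with loads at most some $C=O(\lambda R)$.

\medskip\noindent\textit{The core.}
The loads sum to at most $CN$. So the walks with more than $100C$ vertices have weight at most $N/100$, and we delete them. Let $f(s,t)\le1/N$ be the amount still sent from $s$ to $t$. Let $K$ be the set of vertices $s$ with $\sum_tf(s,t)\ge2/3$. At most $0.02N$ units have been lost, so $|V\setminus K|\le0.06N$.

For $s,s'\in K$ we have $\sum_t\min\{f(s,t),f(s',t)\}\ge1/3$. As in the two-phase routing of \cite{VB}, go from $s$ to a common target $t$ and then backwards to $s'$. This sends one unit from $s$ to $s'$ using at most three times the flows out of $s$ and $s'$. Summing over the demands gives loads at most $3C$, on walks of at most $200C$ vertices.\qed
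\end{proof}

\section{Reaching The Core}

It remains to connect every vertex to the core. The difficulty is that all routes must be short, whereas a minimum-cost flow controls only their average length. Rerouting the late pebbles again and again would make the loads add up. We avoid this by improving a single flow in small increments. The increments are the temporally repeated flows of Ford and Fulkerson \cite{FF}.

\begin{lemma}\label{lem:collect}
Let $K\subseteq V$ with $|K|\ge0.9N$. There are a set $F$ of at most $\eps N/3$ edges of $G$ and a flow in $H_0\cup F$ in which every vertex sends one unit to $K$ and every vertex of $K$ receives $O(1)$. Its loads are $O(R)$ and its walks have $O(R)$ vertices.
\end{lemma}

\begin{proof}
Put $Q=\lceil B+2^{24}R/\eps\rceil$. Then $Q=O(R)$, and $Q\le N/2$ by the choice of $R_0$. Apply Lemma~\ref{lem:parts} with $a\equiv1$. By \eqref{eq:c} every block has $b(X)=|X|$. So we get $p\le2N/Q$ parts, each with at most $4Q$ vertices. Choose a \textit{terminal} in each part.

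Using (iii), enlarge each part $A$ with fewer than $Q$ vertices to a connected set of $Q$ vertices inside $A\cup T_A$. Leave the other parts as they are, and call the resulting sets \textit{cells}. A cell is connected in $H_0$ and has between $Q$ and $4Q$ vertices. Every vertex is in one or two cells. A terminal is a \textit{sink} if at least half of its cell lies in $K$. The cells of the other terminals cover at most $4|V\setminus K|$ vertices. Hence the union $Y$ of the cells of the sinks has $|Y|\ge N/2$.

\medskip\noindent\textit{Paths for a set of terminals.}
Send one unit from every terminal to the sinks in $G$ as follows.
\begin{enumerate}
\item Each terminal spreads its unit evenly over its cell, along paths of $H_0$ in the cell. The loads are at most $2$, and each vertex then holds at most $2/Q$.
\item Each vertex spreads what it holds evenly over $Y$, along the paths $P_{st}$. Each path carries at most $4/(QN)$, so the loads are at most $8R/Q\le2$. Each vertex of $Y$ then holds at most $4/Q$.
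\item Each vertex of $Y$ passes what it holds to a sink whose cell contains it, along a path of $H_0$ in that cell. A cell carries at most $16$, so the loads are at most $32$.
\end{enumerate}
Give the edges of $H_0$ cost $1$ and the other edges cost $Q/R$. The above flow has loads at most $36$, and each of its walks costs at most $9Q$.

Let $S$ be any set of terminals. By the integrality of minimum-cost flows with vertex capacities, there are paths from the terminals of $S$ to sinks, one for each terminal, with at most $36$ through any vertex and with total cost at most $9Q|S|$. Their total length is at most $9Q|S|$. The set $F_S$ of their edges outside $H_0$ satisfies
\begin{equation}\label{eq:FS}
|F_S|\le9R|S| .
\end{equation}

\medskip\noindent\textit{Flows with a deadline.}
Put $T=288Q$. For a subgraph $H'\supseteq H_0$, consider the network with a node $(v,\tau)$ of capacity $36$ for each $v\in V$ and $1\le\tau\le T$. It has an arc from $(u,\tau)$ to $(v,\tau+1)$ whenever $u$ and $v$ are adjacent in $H'$. A terminal $s$ may inject up to one unit at each node $(s,\tau)$, and flow may leave at any copy of a sink. Let $\mathcal P(H')\subseteq[0,1]^p$ be the set of vectors $\xi$ for which some feasible flow injects a total of $T\xi_s$ from each terminal $s$.

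The feasible supply vectors of a network form a polymatroid \cite{Megiddo}. Thus $\mathcal P(H')$ is convex, is closed under decreasing coordinates, and has the following \textit{augmentation property}. For $\alpha,\beta\in\mathcal P(H')$ there is $\zeta\in\mathcal P(H')$ with $\alpha\le\zeta\le\max\{\alpha,\beta\}$ coordinatewise and $|\zeta|\ge|\beta|$.

Suppose that $H'$ contains $F_S$. A path of length $\ell$ can be started at $T-\ell$ different times, if $\ell<T$. Do this with all the paths found for $S$. Each path uses each node at most once, so the capacities are respected. Since $9Q/T=1/32$,
\begin{equation}\label{eq:beta}
\mathcal P(H')\text{ contains a vector $\beta$ supported on $S$ with }|\beta|\ge\tfrac{31}{32}|S| .
\end{equation}

\medskip\noindent\textit{Choosing the sets.}
We shall add sets $F_S$ with $\sum|S|\le2^{18}p$ until $\mathcal P(H')$ contains a vector with all coordinates at least $1/8$. We maintain $H'$ and $\xi\in\mathcal P(H')$, starting from $H_0$ and $\xi=0$. With $z_+=\max\{z,0\}$, define
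\[
\theta_i=\tfrac14+2^{-i-2},\qquad\eta_i=\theta_i-\theta_{i+1}=2^{-i-3},\qquad\Phi_i(\xi)=\sum_s(\theta_i-\xi_s)_+^2 ,
\]
and let $L(\sigma)=\{s:\xi_s<\sigma\}$. We work in stages $i=0,1,\dots$, and show by induction that $\Phi_i\le8^{-i}p$ at the start of stage $i$. This is clear for $i=0$.

Stage $i$ continues as long as some $\sigma\le\theta_i$ satisfies $|L(\sigma-\eta_i)|>|L(\sigma)|/8$. Given such a $\sigma$, put $S=L(\sigma)$ and $S'=L(\sigma-\eta_i)$, and add $F_S$ to $H'$. Apply the augmentation property to the restriction of $\xi$ to $S$ and the vector $\beta$ of \eqref{eq:beta}. Then apply it to the result and $\xi$. We get $\zeta\in\mathcal P(H')$ with $\zeta(S)\ge\frac{31}{32}|S|$, such that $\Delta=\zeta-\xi$ is nonnegative on $S$, is nonpositive off $S$, and has $\sum_s\Delta_s\ge0$.

All coordinates of $\zeta$ and $\xi$ lie in $[0,1]$, and $\xi\le1/2$ on $S'$. Therefore
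\[
\sum_s\Delta_s^2\le2|S|,\qquad\Delta(S')\ge|S'|-\frac{|S|}{32}-\frac{|S'|}2\ge\frac{|S|}{32}.
\]
Let $g_s=(\theta_i-\xi_s)_+$. This is at least $\theta_i-\sigma$ on $S$, at least $\theta_i-\sigma+\eta_i$ on $S'$, and at most $\theta_i-\sigma$ off $S$. So
\[
\langle g,\Delta\rangle\ge(\theta_i-\sigma)\sum_s\Delta_s+\eta_i\Delta(S')\ge\eta_i|S|/32 .
\]
Replace $\xi$ by $\xi+\gamma\Delta$ with $\gamma=\eta_i/64$. This vector lies in $\mathcal P(H')$ by convexity, and
\[
\Phi_i(\xi+\gamma\Delta)\le\sum_s(g_s-\gamma\Delta_s)^2\le\Phi_i(\xi)-\frac{\gamma\eta_i|S|}{16}+2\gamma^2|S|=\Phi_i(\xi)-2^{-11}\eta_i^2|S| .
\]
Thus the stage ends, and the sizes of the sets $S$ used in it sum to at most $2^{11}\eta_i^{-2}8^{-i}p=2^{17-i}p$. When it ends we have $|L(\sigma-\eta_i)|\le|L(\sigma)|/8$ for all $\sigma\le\theta_i$. Hence
\[
\Phi_{i+1}(\xi)=\int_{-\infty}^{\theta_i}2(\theta_i-\sigma)\,|L(\sigma-\eta_i)|\,d\sigma\le\frac18\int_{-\infty}^{\theta_i}2(\theta_i-\sigma)\,|L(\sigma)|\,d\sigma=\frac{\Phi_i(\xi)}8 ,
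\]
which completes the induction.

Stop at the start of the first stage with $8^{-i}p\le1/64$. Then $\xi_s\ge\theta_i-1/8\ge1/8$ for every $s$. Let $F$ be the set of all added edges. By \eqref{eq:FS},
\[
|F|\le9R\cdot2^{18}p\le18\cdot2^{18}RN/Q\le\eps N/3 .
\]

\medskip\noindent\textit{The flow.}
Forget the time coordinate. In $H_0\cup F$ all terminals can simultaneously send $T/8\ge4Q$ units each to the sinks, with loads at most $36T$ and on walks of at most $T$ vertices. Let each vertex send its unit to the terminal of its part, inside that part. Each terminal forwards these units to the sinks. A sink receives at most $36T$ units. It spreads them evenly, inside its cell, over the at least $Q/2$ vertices of $K$ in that cell. This flow has the required properties.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Take $Z$ and $K$ from Lemma~\ref{lem:core}, take $F$ from Lemma~\ref{lem:collect}, and let $H=H_0\cup Z\cup F$. Since $\eps\le k-1$, the number of edges is at most
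\[
(1+\eps/3)N+(k-1)N/3+\eps N/3\le kN .
\]
By Fact~\ref{f:acg} it is enough to route an involution. For each of its pairs $\{u,v\}$, send one unit from $u$ into the core and one unit from the core to $v$, using the flow of Lemma~\ref{lem:collect} and its reverse. Match the core ends of these two units by the product distribution. This creates demands inside $K$ in which each vertex is an end of $O(1)$ units, and we meet them by Lemma~\ref{lem:core}. The combined flow has loads $O(\lambda R)$ and walks of $O(\lambda R)$ vertices. By Lemma~\ref{lem:swap} the involution can be routed in $H$ in $O(\lambda R)$ steps.\qed
\end{proof}

\section{Lower Bounds}

\begin{proof}[of Theorem~\ref{thm:lower}]
For an integer $1\le\ell\le N$ put $n=\lfloor N/\ell\rfloor$. Split the vertices into $n$ paths, each with between $\ell$ and $2\ell$ vertices. Choose one end of each path, and join these ends in a clique to form $G$.

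Join the pairs of an involution by shortest paths. Each of them has at most $4\ell$ vertices, and each vertex is on at most $2\ell$ of them. By Lemma~\ref{lem:swap} and Fact~\ref{f:acg}, $rt(G)\le C_1\ell$ for an absolute constant $C_1\ge2^{10}$. Take $\ell=\max\{1,\lfloor R/C_1\rfloor\}$, so that $\ell=\Theta(R)$. If $\ell=1$ then $G$ is complete and $rt(G)\le2$. So $rt(G)\le R$ in all cases. The theorem is trivial for $N<2^{10}$. For larger $N$ we have $n\ge2^{10}$.

Let $H$ be a connected spanning subgraph with at most $kN$ edges, and let $T=rt(H)$. Then $H$ consists of the $n$ paths and a connected graph $\Gamma$ on the clique vertices. Put $w(v)=\log(2\deg_\Gamma v)$ on $\Gamma$, and $w=0$ elsewhere.

Consider the random walk on $\Gamma$ that, at each vertex, stops with probability $1/2$ and otherwise moves to a uniform neighbor. It follows a given path $P$ from its starting vertex, and then stops, with probability at least $2^{-w(P)}$. So at most $\sqrt n$ vertices of $\Gamma$ can be reached from a given one by paths of weight at most $\frac12\log n$. It follows that from any vertex of $H$, such paths reach at most $2\ell(\sqrt n+1)\le N/2$ vertices.

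Form the base flow of $H$ as in Section~\ref{sec:core}. Its loads are at most $2T$, so
\begin{equation}\label{eq:low}
\frac N4\log n\le\sum_vw(v)\,\mathrm{load}(v)\le2T\sum_{v\in\Gamma}\log(2\deg_\Gamma v).
\end{equation}
The average degree of $\Gamma$ is at most $2kN/n\le4k\ell$. By concavity the last sum is at most $n\log(8k\ell)$. Also $T$ is at least the diameter of $H$. Therefore
\[
T\ge\max\left\{\ell,\ \frac{\ell\log n}{8\log(8k\ell)}\right\}.
\]
Since $\log N\le\log n+\log(2\ell)$ and $\log(8k\ell)=O(\log(kR))$, this is $\Omega(R\lceil\log N/\log(kR)\rceil)$.\qed
\end{proof}

Finally we show that the constant-factor statement in Corollary~\ref{cor} fails under two stronger notions of sparsity.

\begin{proposition}\label{prop}
For each of the following properties there is an infinite family of graphs that have routing number $\Theta(\sqrt N)$ and that property.
\begin{enumerate}
\item[(a)] Every connected spanning subgraph with $N+o(N)$ edges has routing number $\omega(\sqrt N)$.
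\item[(b)] There is a spanning tree of maximum degree $3$, but every connected spanning subgraph of bounded maximum degree has routing number $\Omega(\sqrt N\log N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) take the square mesh, whose routing number is $\Theta(\sqrt N)$ \cite{ACG}. Let $H$ be a connected spanning subgraph with at most $N+j$ edges, where $j\ge1$. Repeatedly deleting leaves and suppressing vertices of degree two leaves a planar multigraph on $O(j)$ vertices. By the planar separator theorem \cite{LT}, this multigraph has treewidth $O(\sqrt j)$, and hence so does $H$. So $H$ has a balanced separator with $O(\sqrt j)$ vertices. The base flow of $H$ sends $\Omega(N)$ units through the separator, which gives $rt(H)=\Omega(N/\sqrt j)$.

For (b) take the graph in the proof of Theorem~\ref{thm:lower} with $\ell=n=\sqrt N$. Its routing number is $\Theta(\ell)$. Replacing the clique by a path gives a spanning tree of maximum degree $3$. If $H$ has bounded degree, then the last sum in \eqref{eq:low} is $O(n)$, and so $rt(H)=\Omega(\sqrt N\log N)$.\qed
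\end{proof}

\end{document}
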